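\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Err}{Err}

\title{The Price of Randomized Defenses Against Model Extraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A prediction service can try to protect its model by (a) answering each query with a freshly drawn model, and (b) occasionally changing the label it returns. Chandrasekaran et al.\ broke simple instances of both defenses, and asked whether accuracy must be given up to prevent extraction. We determine the trade-off for halfspaces in $\R^d$. Suppose that the server works at margin $\gamma\le d^{-7}$ and accepts a small loss of accuracy $\eta\ge 1/d$. An adversary who holds one genuine example then needs $(1/\gamma)^{\Theta(\eta d)}$ queries in the worst case. The upper bound is a single attack that works for every data distribution, every distribution of models, and adaptive label noise. The lower bound is an explicit defense that is unconditionally secure. We also give a polynomial-time attack that returns a halfspace of error $O(\eta d\log(d/\gamma))$. Finally, we show that model randomization alone can force superpolynomially many queries at loss $\tilde O(1/d)$, and at loss $\tilde O(1/\sqrt d)$ even when the adversary holds $\Omega(d)$ examples.
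\end{abstract}

\section{Introduction}

A Machine-Learning-as-a-Service (MLaaS) provider sells the predictions of a model that it wants to keep secret. In a \emph{model extraction} attack, a client uses those predictions to build a copy~\cite{LM,Tramer}. Chandrasekaran et al.~\cite{CCGJY} identified this attack with active learning by query synthesis, in which the learner has no stream of data and makes up its own queries.

That work examines two defenses. The first changes each label with bounded probability, and is defeated by repeating queries. The second is \emph{model randomization}~\cite{AGZ}, which answers each query with a fresh random halfspace. It is broken in~\cite{CCGJY} by an averaging algorithm when the halfspace is drawn from a spherical Gaussian. The authors draw two lessons. They suspect that there is ``no free lunch'', meaning that security has to be paid for in accuracy, and they leave this for future work. They also single out randomization of the second kind as the best candidate for a working defense.

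Both points need an analysis of \emph{arbitrary} randomization. A server can add enormous, heavy-tailed noise in directions that honest inputs never use, and an adversary does not know which directions these are. We carry out this analysis for halfspaces and find that both lessons are correct. Table~\ref{tab} summarizes the results. In it, $\eta$ is the loss of accuracy and $\log(1/\gamma)$ measures the precision of the server.

\begin{table}[h]
\centering\small
\begin{tabular}{llllc}
\toprule
\textbf{Defense} & \textbf{Loss $\eta$} & \textbf{Examples} & \textbf{Queries to extract} & \textbf{Theorem}\\
\midrule
Model and labels & $\le c/(d\log\frac d\gamma)$ & 1 & $\mathrm{poly}(d,\log\frac1\gamma)$, also in time & \ref{thm:fast}\\
Model and labels & $1/d\le\eta\le c$ & any constant $\ge1$ & $(1/\gamma)^{\Theta(\eta d)}$ & \ref{thm:main}\\
Model only & $1/d\le\eta\le c$ & 1 & $\Omega(e^{c\sqrt{\eta d}})$ and $d^{O(\eta d)}$ & \ref{thm:attack}, \ref{thm:pure}\\
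Model only & $d^{-1/2}\ln^4d$ & $d/100$ & superpolynomial & \ref{thm:pure}\\
\bottomrule
\end{tabular}
\caption{\footnotesize Worst-case cost of extraction, according to what the server randomizes. Here $c>0$ is a small constant. The second row assumes $\gamma\le d^{-7}$, and the last two take $\gamma=d^{-3}$.}
\label{tab}
\end{table}

\noindent\textbf{No free lunch.} One genuine example and $(d/\gamma)^{O(1+\eta d)}$ queries suffice against every server that combines the two defenses. At loss a little below $1/d$, polynomial time suffices, and the copy is itself a halfspace.

\smallskip\noindent\textbf{A matching defense.} There is a server that forces $(1/\gamma)^{\Omega(\eta d)}$ queries, even from a computationally unbounded adversary. Each $1/d$ of accuracy therefore buys $\Theta(\log\frac1\gamma)$ bits of security, and no defense of this kind gets a better rate.

\smallskip\noindent\textbf{Model randomization works by itself.} Without label noise, and at inverse-polynomial margin, the threshold for superpolynomial security is still $1/d$ up to logarithmic factors. At loss $\tilde O(1/\sqrt d)$, an adversary with polynomially many queries needs $\Omega(d)$ genuine examples. Up to a constant factor, that is enough to train a halfspace without the server.

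\smallskip\noindent\emph{Paper structure.} Section~\ref{sec:def} gives the definitions and the main theorem. Section~\ref{sec:attacks} presents the attacks and Section~\ref{sec:defenses} the defenses. Section~\ref{sec:disc} discusses the assumptions and what remains open, and Section~\ref{sec:rel} covers earlier work. All proofs are in the appendix.

\section{Model Extraction from Randomized Servers}\label{sec:def}

Throughout, $d\ge2$, $0<\gamma\le\frac12$ and $0<\eta\le1$. Honest data come from a distribution $\D$ on $\Sph\times\{\pm1\}$, and the error of a classifier $h$ is $\Err_\D(h)=\Pr_{(x,y)\sim\D}[h(x)\ne y]$. When the labels are those of a proprietary halfspace, this is the disagreement of $h$ with that halfspace on honest inputs.

\begin{definition}[\underline{Randomized server}]
An \emph{$(\eta,\gamma)$-server} for $\D$ holds a distribution $P$ on $\Sph$ such that
\[
e(x,y)=\Pr_{w\sim P}\big[y\ip wx<\gamma\big]\qquad\text{satisfies}\qquad \E_{(x,y)\sim\D}\,e(x,y)\le\eta .
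\]
On a query $z\in\R^d$ it draws a fresh $w\sim P$, and tosses an independent coin that shows heads with probability $\eta$. On tails it returns $\sign\ip wz$. On heads it may return any label, chosen with knowledge of $z$, $w$ and the whole past. The server is \emph{pure} if it always returns $\sign\ip wz$.
\end{definition}

Honest clients see error at most $2\eta$. The margin is a condition on precision. If weights and inputs are normalized vectors of $b$-bit integers, then every strictly correct answer has margin at least $2^{-2b}/d$.

\begin{example}[\underline{Known defenses}]
Taking $P$ to be a point mass gives data-dependent label noise of rate at most $\eta$, as in~\cite[Proposition 1]{CCGJY}. Taking $P$ to be the direction of a Gaussian vector with arbitrary mean and covariance gives the pure server of~\cite{AGZ}. Choosing a random member of any ensemble of halfspaces also gives a pure server.
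\end{example}

\begin{definition}[\underline{Extraction complexity}]
An adversary knows $d,\eta,\gamma$ but not $\D$ or $P$. It receives $k$ independent examples from $\D$, makes at most $q$ adaptive queries, and outputs a classifier $h$. We write $q_k(d,\eta,\gamma)$ for the least $q$ with which some adversary achieves $\E\Err_\D(h)\le\frac14$ for every $\D$ and every $(\eta,\gamma)$-server for $\D$.
\end{definition}

\begin{theorem}[\underline{Accuracy versus security}]\label{thm:main}
Fix $k\ge1$. For all large $d$, all $\gamma\le d^{-7}$ and all $\frac1d\le\eta\le\frac1{2560}$,
\[
q_k(d,\eta,\gamma)=(1/\gamma)^{\Theta(\eta d)},
\]
where the implied constants depend only on $k$.
\end{theorem}

The two halves of this statement are Theorems~\ref{thm:attack} and~\ref{thm:defense} below.

\section{Extraction Attacks}\label{sec:attacks}

Let $(x_0,y_0)$ be the adversary's example. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put $\psi=2\Phi-1$. This function is odd, increasing and $1$-Lipschitz. For a distribution $Q$ on $\Sph$ define
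\[
F_Q(z)=\E_{w\sim Q}\,\psi(\ip wz).
\]
If $\xi\sim N(0,I)$, the answer to the query $z+\xi$ has mean within $2\eta$ of $F_P(z)$, whatever happened before.

\subsection{A Query-Optimal Attack}

\begin{theorem}\label{thm:attack}
Let $\varepsilon,\delta\in(0,1)$ and $\eta\le\varepsilon/320$. Algorithm~\ref{alg:level} uses one example and
\[
(d/\gamma)^{O(1+\eta d/\varepsilon)}\,\ln^2(2/\delta)
\]
queries. For every $\D$ and every $(\eta,\gamma)$-server for $\D$, it returns $h$ with $\Err_\D(h)\le\varepsilon$ with probability at least $1-\delta-10\eta$.
\end{theorem}

We first describe how the attack reads a label. Put $s=4y_0x_0/\gamma$ and
\[
G_Q(z)=\frac{F_Q(z+s)-F_Q(z-s)}2,\qquad H_Q(z)=\frac{F_Q(z+s)+F_Q(z-s)}2 .
\]
Roughly, $G_P(z)$ is the fraction of models for which $s$ outweighs $z$. Suppose that most models give $x$ the label $y$, and walk from $z$ in the direction $x$. Both $F_P(z+s)$ and $F_P(z-s)$ move towards $y$, up to a small error. Eventually $x$ outweighs $s$, so $G_P$ must fall. As soon as it has fallen noticeably, one of the two values has moved noticeably, and the change in $H_P$ has sign $y$.

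The adversary does not know $x$ while it is querying. It must learn $F_P$ on one region that contains such walks for all $x$ at once. A slowly growing level set of $G$ provides this region. Set
\[
\tau=\max\Big(\frac\eta\varepsilon,\frac1{320d}\Big),\quad J=\Big\lfloor\frac1{320\tau}\Big\rfloor,\quad \Lambda=\frac{64}{\gamma^2},\quad R=1+J\Lambda,\quad \beta=\tau(8R)^{-1-d/J}.
\]
Given a guess $Q$ for $P$ with $F_Q(s)\ge\frac58$, define nested sets
\[
B_j=\{z:\ \|z\|\le1+j\Lambda,\ G_Q(z)\ge\tfrac12-40j\tau\},\qquad 0\le j\le J .
\]
Since $G_Q$ is $1$-Lipschitz and $G_Q(0)=F_Q(s)$, the set $B_0$ contains the ball of radius $\frac18$. The set $B_J$ lies in the ball of radius $R$. So there is a $j<J$ for which $B=B_j$ and $B'=B_{j+1}$ satisfy
\begin{equation}\label{eq:growth}
\vol B'\le(8R)^{d/J}\vol B .
\end{equation}
For a unit vector $x$ and $z\in B$, let $z'$ be the first point of the segment from $z$ to $z+\Lambda x$ at which $G_Q\le\frac12-40(j+1)\tau$. If there is none, let $z'=z+\Lambda x$. The point $z$ \emph{votes} $\sign(H_Q(z')-H_Q(z))$. The classifier $h_Q(x)$ is the majority vote over $B$, by volume.

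\begin{lemma}\label{lem:cert}
Let $\Delta(z)=\max_\pm|F_P(z\pm s)-F_Q(z\pm s)|$. Suppose that $\Delta>7\tau$ on at most a $\beta$ fraction of $B'$. Then $h_Q(x)=y$ for every $(x,y)$ with $e(x,y)\le\tau$.
\end{lemma}

The hypothesis of the lemma does not involve $x$, and about $1/\beta$ random points suffice to test it. When the test fails we improve $Q$ by multiplicative weights. Let $R'=R+4/\gamma$, and let $W$ be a $\frac{\tau}{2R'}$-net of $\Sph$ with $|W|\le(5R'/\tau)^d$.

\begin{algorithm}[h]
\caption{Extraction by level sets}\label{alg:level}
\begin{algorithmic}[1]
\State $Q\gets$ uniform on $W$; \ $T\gets\lfloor8\tau^{-2}\ln|W|\rfloor+1$; \ $N\gets\lceil\beta^{-1}\ln(2T/\delta)\rceil$
\For{$T$ rounds}
\State Take $s$ as a test point. If $F_Q(s)\ge\frac58$, add $z_i\pm s$ for $N$ independent uniform $z_i\in B'$
\State For each test point $t$, let $\hat F(t)$ be the average answer to $O(\tau^{-2}\ln\frac{TN}\delta)$ queries $t+\xi$
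\If{some test point $t$ has $\sigma(\hat F(t)-F_Q(t))>4\tau$ with $\sigma\in\{\pm1\}$}
\State Multiply each $Q(w)$ by $\exp(\sigma\tau\psi(\ip wt)/2)$ and renormalize
\Else
\State Return $h_Q$, or any classifier if $h_Q$ is undefined
\EndIf
\EndFor
\State Return any classifier
\end{algorithmic}
\end{algorithm}

\subsection{A Polynomial-Time Attack}

\begin{theorem}\label{thm:fast}
Algorithm~\ref{alg:fast} uses one example and $\mathrm{poly}(d,\ln\frac1\gamma,\frac1\delta)$ queries and arithmetic operations. For every $\D$ and every $(\eta,\gamma)$-server for $\D$, with probability at least $1-\delta-10\eta$ it returns a halfspace of error $O(\eta d\ln(d/\gamma))$.
\end{theorem}

The last step of the algorithm is the averaging attack of~\cite{CCGJY}. The earlier steps find coordinates in which averaging works. They surround the example with a small Gaussian cloud of queries, and stretch the cloud in any direction where this barely changes the answers. When no such direction is left, the models have a large second moment along every reliably labeled input, and the few models that mislabel it cannot outweigh the others.

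\begin{algorithm}[h]
\caption{Extraction by rescaled averaging ($c$ is a small absolute constant)}\label{alg:fast}
\begin{algorithmic}[1]
\State $\kappa\gets c/(d\ln(d/\gamma))$; \ $\zeta\gets\kappa\gamma^2/40$; \ $T\gets\lfloor1/(8\kappa^2)\rfloor$; \ $n\gets O(d^2T/(\kappa^2\delta))$; \ $A\gets\frac\gamma4I$
\For{$T$ rounds}
\State Query $y_0x_0+A\xi_i$ for $n$ fresh $\xi_i\sim N(0,I)$, with answers $Y_i$; \ $\hat\Sigma\gets\frac1n\sum_iY_i(I-\xi_i\xi_i^\top)$
\If{some unit vector $p$ has $p^\top(\hat\Sigma+\zeta A^\top A)p<\kappa$}
\State $A\gets A(I+\kappa pp^\top)^{1/2}$
\Else
\State Query $A\xi_i$ for $n$ fresh $\xi_i\sim N(0,I)$, with answers $Y_i$; \ $\hat\mu\gets\frac1n\sum_iY_i\xi_i$
\State Return the halfspace $x\mapsto\sign\ip{\hat\mu}{A^{-1}x}$
\EndIf
\EndFor
\State Return any halfspace
\end{algorithmic}
\end{algorithm}

\section{Defense Strategies}\label{sec:defenses}

Both defenses protect a model on categorical data that is encoded in a secret basis.

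\begin{definition}[\underline{Hidden basis task}]
Let $m\le d/4$. Draw a uniformly random orthonormal system $v_1,\dots,v_m$ in $\R^d$ and independent uniform signs $\sigma_1,\dots,\sigma_m$. Let $\D$ be uniform on the $m$ pairs $(\sigma_jv_j,\sigma_j)$.
\end{definition}

The labels are those of the halfspace with normal $\sum_jv_j$. Expected errors in this section are also averaged over the task. For a query $z$ we write $a_j=\ip z{v_j}$. For $I\subseteq[m]$ we let $D_I$ be the distance from $z$ to $\mathrm{span}\{v_j:j\in I\}$, and we put $D=D_{[m]}$. Thus $D_I^2=D^2+\sum_{j\notin I}a_j^2$.

\subsection{Model Randomization with Label Noise}

\begin{theorem}\label{thm:defense}
Let $1\le k<m\le d/4$ and $\gamma\le(\eta/2d)^3$. The hidden basis task has an $(\eta,\gamma)$-server against which every adversary with $k$ examples and $q$ queries has expected error at least
\[
\tfrac12\big(1-\tfrac km\big)-q\,2^{m/2}\,\gamma^{\eta d/(16k+16)} .
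\]
\end{theorem}

Put $\ell=\frac13\ln\frac1\gamma$. The server's model is the direction of $\sum_jv_j+\rho g$. Here $g$ is a uniform unit vector orthogonal to all the $v_j$, and $\ln\rho$ is uniform on $[\ell,2\ell]$. Before label noise, a query with $D>0$ has mean answer
\[
M_0(z)=\Psi\Big(\sum_ja_j\Big/D\Big),\qquad\text{where }\Psi(t)=\E\sign(t+\rho g_1)
\]
and $g_1$ is one coordinate of a uniform unit vector in $\R^{d-m}$.

This leaks the distance $D$ to the data subspace, and an adversary who can measure $D$ can find the subspace. But $\rho$ is spread over many scales, so multiplying $D$ by $b\ge1$ changes $M_0$ by at most $(\ln b)/\ell$. A little label noise can therefore replace $D$ by a crude substitute that reveals nothing. With $b=\exp(\eta\ell/(2k+2))$, let
\[
D^*=\min_{I\subseteq[m]}b^{|I|}D_I,\qquad M_1(z)=\Psi\Big(\sum_{j\in I^*}a_j\Big/D^*\Big),
\]
where $I^*$ is the minimizer that comes first by size and then lexicographically. It is found by sorting the $|a_j|$. When $D=0$ we set $M_1=M_0=\sign\sum_ja_j$.

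On heads, the server returns a random sign whose mean is $(1-\eta)(M_1-M_0)/\eta$, clipped to $[-1,1]$. Whenever $|M_1-M_0|\le\eta$, the overall mean answer is exactly $(1-\eta)M_1$.

\begin{remark}[\underline{The polynomial-time threshold}]
Take $d$ large, $\gamma\le d^{-7}$, $k=1$, $m=4$ and $\eta=K/(d\ln\frac1\gamma)$ with $K\ge1$. Theorem~\ref{thm:defense} gives $q_1\ge e^{K/32}/32$. So among attacks with $\mathrm{poly}(d,\ln\frac1\gamma)$ queries, the loss tolerated by Algorithm~\ref{alg:fast} is optimal up to a factor $O(\ln(d\ln\frac1\gamma))$.
\end{remark}

\subsection{Model Randomization Alone}

\begin{theorem}\label{thm:pure}
There are absolute constants $c',C>0$ such that the following holds for $m\le d/4$. The hidden basis task has a pure $(\eta,d^{-3})$-server against which every adversary with $1\le k<m$ examples and $q$ queries has expected error at least
\[
\tfrac12\big(1-\tfrac km\big)-Cqm\exp\big(-c'\sqrt{\eta d}\,/\,m^{1/4}\big).
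\]
\end{theorem}

For constant $m$, the security is superpolynomial once $\eta d/\ln^2d\to\infty$. For $m=\lfloor d/4\rfloor$ and $\eta=d^{-1/2}\ln^4d$, an adversary with $d/100$ examples and polynomially many queries has expected error at least $0.48-o(1)$.

The server would like its weight along each $v_j$ to be almost always positive and yet to look Gaussian. We achieve this with a \emph{signed} measure whose Fourier transform is exactly Gaussian near the origin. A server can implement negative mass, because putting mass $-p$ on the model $w$ has the same effect on mean answers as putting mass $p$ on $-w$.

\section{Discussion}\label{sec:disc}

\subsection{Varying the Capabilities of the Two Parties}

\emph{An adversary with no example.} At loss $1/d$, one example and $\mathrm{poly}(d/\gamma)$ queries suffice. Without the example, the cost is exponential in the dimension.

\begin{proposition}\label{prop:zero}
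For large $d$, $\gamma\le d^{-7}$ and $\eta\ge1/d$, we have $q_0(d,\eta,\gamma)\ge(1/\gamma)^{\Omega(d)}$.
\end{proposition}

\noindent\emph{A server with no restriction.} Some restriction on the server is also needed for a trade-off to exist. A server that answers correctly on the $m$ points of the hidden basis task, and tosses a coin everywhere else, loses nothing and reveals nothing.

\subsection{Limitations}

(1) The lower bounds are worst-case over the data, and we do not claim that every data distribution can be defended. (2) Algorithm~\ref{alg:level} is optimal in queries only. We give no subexponential bound on its running time, and its output need not be a halfspace. (3) For pure servers we locate the threshold but not the exponent, which lies between $\sqrt{\eta d}$ and $\eta d\ln d$ up to constants. (4) The dependence on a growing number of examples is not determined. (5) The label noise may adapt to the past, but $P$ is fixed.

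\section{Related Work}\label{sec:rel}

\noindent\emph{1. Extracting halfspaces:} Lowd and Meek~\cite{LM} extract a deterministic linear classifier starting from one example of each class. Constant label noise is handled in~\cite{CHK}, and bounded noise in~\cite{CCGJY}. Both allow any noise rate below $\frac12$, but the model is fixed. For random models, the closest guarantees we know are for a spherical Gaussian~\cite{CCGJY} and for a mixture of a few sparse halfspaces~\cite{GMP}. The model of the server and the question studied here come from~\cite{AGZ,CCGJY}.

\smallskip\noindent\emph{2. Theory of defenses:} Karchmer~\cite{Karchmer} proves limits on defenses that inspect queries. Wang, Yang and Ding~\cite{WYD} study how perturbed responses slow an attacker's statistical rate. Ghazi, Manurangsi and Steinke~\cite{GMS} let the adversary sample freely from $\D$. An unbounded adversary then always succeeds, so their defenses rest on computational hardness. We stay in the query synthesis setting, where genuine data are scarce and security can be unconditional.

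\smallskip\noindent\emph{3. Techniques:} Refining a reference distribution by multiplicative weights follows~\cite{HR,Feldman}, and the choice of a level in~\eqref{eq:growth} is a region-growing argument~\cite{LR}. Algorithm~\ref{alg:fast} draws on Forster's transform~\cite{Forster} and on rescaling~\cite{DV}. Its output plays the role of a centerpoint of $P$. Cherapanamjeri~\cite{Ch} used Forster's transform to compute approximate centerpoints when the points are given, whereas we see one sign from each. Using small oracle errors to hide a random direction is familiar from approximately convex optimization, where an error threshold of order $1/d$ also appears~\cite{BLNR,RL,SV}. Theorem~\ref{thm:pure} adapts the hidden-direction method of~\cite{DKS} to signed measures.

\section{Conclusions}

For halfspaces, a randomized server has to pay for security with accuracy. In the worst case over the data, loss $\eta$ buys $\Theta(\eta d\log\frac1\gamma)$ bits of security. In high dimension this price is small, so model randomization can be a provably effective defense at vanishing loss.

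\appendix
\section{Appendix}
\subsection{Proofs for the Attacks}

By Markov's inequality, $e(x_0,y_0)\le\frac1{10}$ with probability at least $1-10\eta$. We assume this in the proofs of Theorems~\ref{thm:attack} and~\ref{thm:fast}. It gives
\begin{equation}\label{eq:seed}
F_P(s)\ge0.9\,\psi(4)-0.1>0.79 .
\end{equation}

\subsubsection{Proof of Lemma~\ref{lem:cert}}

Note that $\tau\le\frac1{320}$ and $40J\tau\le\frac18$. Fix $(x,y)$ with $e(x,y)\le\tau$, and let $Z=\{z\in B':\Delta(z)>7\tau\}$. By~\eqref{eq:growth}, $\vol Z\le\tau\vol B/(8R)$.

Call a line parallel to $x$ \emph{bad} if it meets $Z$ in length at least $\tau$. By Fubini's theorem, the bad lines meet $x^\perp$ in a set of $(d-1)$-dimensional measure at most $\vol B/(8R)$. Each meets $B$ in length at most $2R$, so they cover at most a quarter of $B$. It suffices to show that every $z\in B$ on any other line votes $y$.

\smallskip\noindent\emph{The guess is accurate along the walk.} The segment $[z,z']$ lies in $B'$, by the definition of $z'$ and continuity. Its length is at least $40\tau$, because $G_Q$ is $1$-Lipschitz and $\Lambda\ge40\tau$. Every point of the segment lies in a subsegment of length $\tau$, and that subsegment has a point outside $Z$. As $\Delta$ is $2$-Lipschitz, $\Delta\le9\tau$ on $[z,z']$. Hence
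\begin{equation}\label{eq:close}
|G_P-G_Q|\le9\tau\quad\text{and}\quad|H_P-H_Q|\le9\tau\qquad\text{on }[z,z'].
\end{equation}

\noindent\emph{The walk reaches the next level.} For every real $a$ we have $\int_\R|\psi(t+a)-\psi(t-a)|\,dt=4|a|$. So if $|\ip wx|\ge\gamma$, then
\[
\int_\R\tfrac12\big|\psi(\ip w{z+\lambda x+s})-\psi(\ip w{z+\lambda x-s})\big|\,d\lambda=\frac{2|\ip ws|}{|\ip wx|}\le\frac8{\gamma^2}=\frac\Lambda8 .
\]
The other $w$ have probability at most $\tau$. Thus the average of $G_P(z+\lambda x)$ over $\lambda\in[0,\Lambda]$ is at most $\frac18+\tau$. If the walk never reached the next level, \eqref{eq:close} would give $G_P\ge\frac38-9\tau>\frac18+\tau$ on this whole segment, a contradiction. Therefore $G_Q(z)-G_Q(z')\ge40\tau$, and so $G_P(z)-G_P(z')\ge22\tau$.

\smallskip\noindent\emph{The vote is correct.} Put $\alpha_\pm=y\,(F_P(z'\pm s)-F_P(z\pm s))$. Every $w$ with $y\ip wx\ge0$ contributes nonnegatively to both, so $\alpha_\pm\ge-2\tau$. The previous step says that $\frac12|\alpha_+-\alpha_-|\ge22\tau$. Hence
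\[
y\,(H_P(z')-H_P(z))=\frac{\alpha_++\alpha_-}2=\frac{|\alpha_+-\alpha_-|}2+\min(\alpha_+,\alpha_-)\ge20\tau .
\]
By~\eqref{eq:close}, $y\,(H_Q(z')-H_Q(z))\ge2\tau>0$. \qed

\subsubsection{Proof of Theorem~\ref{thm:attack}}

Each answer used for $\hat F(t)$ has conditional mean within $2\eta\le2\tau$ of $F_P(t)$. By Azuma's inequality and a union bound, with probability at least $1-\delta/2$ all estimates satisfy $|\hat F(t)-F_P(t)|\le3\tau$. Next, consider a round in which $\Delta>7\tau$ on more than a $\beta$ fraction of $B'$. The chance that no $z_i$ falls in this set is at most $e^{-\beta N}\le\delta/(2T)$. Excluding all these failures costs probability at most $\delta$.

Suppose that the algorithm returns in line 8. Then $|F_P-F_Q|\le7\tau$ at all test points. By~\eqref{eq:seed}, $F_Q(s)\ge\frac58$, so $h_Q$ is defined and the $z_i$ were drawn. None of them has $\Delta>7\tau$, so Lemma~\ref{lem:cert} applies. It gives
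\[
\Err_\D(h_Q)\le\Pr_\D[e(x,y)>\tau]\le\eta/\tau\le\varepsilon .
\]

We now show that line 8 is reached. Let $\tilde P$ be $P$ with each $w$ moved to a nearest point of $W$. Test points have norm at most $R'$, so $|F_{\tilde P}-F_P|\le\tau/2$ there. At an update we therefore have $\sigma(F_{\tilde P}(t)-F_Q(t))\ge\tau/2$. By Hoeffding's lemma, the update lowers the relative entropy $\mathrm{KL}(\tilde P\|Q)$ by
\[
\frac{\sigma\tau}2F_{\tilde P}(t)-\ln\E_{w\sim Q}\,e^{\sigma\tau\psi(\ip wt)/2}\ \ge\ \frac{\sigma\tau}2\big(F_{\tilde P}(t)-F_Q(t)\big)-\frac{\tau^2}8\ \ge\ \frac{\tau^2}8 .
\]
The relative entropy starts at no more than $\ln|W|$ and stays nonnegative. So there are fewer than $T$ updates.

Finally, $1\le J\le d$ and $J\ge1/(640\tau)$, so $d/J\le2+640\eta d/\varepsilon$. The quantities $R$, $T$ and $1/\tau$ are $(d/\gamma)^{O(1)}$. The number of queries is $O(TN\tau^{-2}\ln(TN/\delta))$, which is within the stated bound. \qed

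\subsubsection{Proof of Theorem~\ref{thm:fast}}

Let $L=\ln(d/\gamma)\ge1$, so that $\kappa=c/(dL)$. We may assume $\eta\le\kappa/50$, since otherwise the error bound is trivial. The test in line 4 is done by symmetric Gaussian elimination, and $(I+\kappa pp^\top)^{1/2}=I+(\sqrt{1+\kappa}-1)pp^\top$. So the cost is polynomial.

\smallskip\noindent\emph{What is estimated.} For the current $A$ and $w\sim P$, put
\[
u=\frac{A^\top w}{\|A^\top w\|},\quad r=\frac{y_0\ip w{x_0}}{\|A^\top w\|},\quad \Sigma=\E[2r\phi(r)uu^\top],\quad \mu=\sqrt{2/\pi}\;\E u .
\]
Without label noise, the answer in line 3 is $Y=\sign(r+\ip u\xi)$. Since $\int\sign(r+t)(1-t^2)\phi(t)\,dt=2r\phi(r)$, we get $\E[Y(I-\xi\xi^\top)]=\Sigma$. In line 7 the answer is $Y=\sign\ip u\xi$, and $\E[Y\xi]=\mu$.

The server's coin is independent of $\xi$. So along any unit vector $p$, label noise changes these conditional means by at most $2\eta\,\E|1-\ip p\xi^2|\le3\eta$ and $2\eta\,\E|\ip p\xi|\le2\eta$ respectively. The deviations from the conditional means are martingale differences with mean squared (Frobenius) norm $O(d^2)$. By Chebyshev's inequality and a union bound, with probability at least $1-\delta$ all their averages have norm at most $\kappa/25$. Then
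\[
\|\hat\Sigma-\Sigma\|_{\mathrm{op}}\le\kappa/10\ \text{ in every round},\qquad\|\hat\mu-\mu\|\le\kappa/10 .
\]

\noindent\emph{The algorithm reaches line 8.} Consider the potential $\Gamma=\E\psi(r)-\frac\zeta2\|A\|_F^2$. By~\eqref{eq:seed} it starts above $\frac34$. An update adds $\kappa\|Ap\|^2$ to $\|A\|_F^2$, and replaces $r$ by $r/\sqrt{1+\kappa\ip up^2}$. Let $f(t)=\psi(r_t)$ with $r_t=r/\sqrt{1+t}$. Then
\[
f'(0)=-r\phi(r),\qquad |f''(t)|=\frac{|r_t(3-r_t^2)|\,\phi(r_t)}{2(1+t)^2}\le1\quad(t\ge0).
\]
So an update lowers $\Gamma$ by at most $\frac\kappa2p^\top(\Sigma+\zeta A^\top A)p+\frac{\kappa^2}2\le2\kappa^2$. Thus $\Gamma\ge\frac12$ after any number of updates up to $T$, and hence
\begin{equation}\label{eq:inv}
\E\psi(r)\ge\tfrac12,\qquad\|A\|_F^2\le1/\zeta .
\end{equation}
Each update multiplies $\det(A^\top A)$ by $1+\kappa$. After $T$ updates we would have $(\gamma^2/16)^d(1+\kappa)^T\le\zeta^{-d}$, and so
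\[
\frac{dL}{32c}=\frac1{32\kappa}\le T\ln(1+\kappa)\le d\ln\frac{640}{\kappa\gamma^4}\le d\Big(5L+\ln\frac{640}c\Big).
\]
This is false for a small enough absolute constant $c$. So line 8 is reached, at which time~\eqref{eq:inv} holds and $\Sigma+\zeta A^\top A\succeq0.9\kappa I$.

\smallskip\noindent\emph{The output is accurate.} Let $e(x,y)\le\kappa/10$. Put $\lambda=1/\|A^{-1}x\|$ and let $p=\lambda yA^{-1}x$, a unit vector. Then
\[
\ip up=\lambda y\ip wx/\|A^\top w\| .
\]
Since $|\ip up|\le1$, every $w$ with $y\ip wx\ge\gamma$ has $\|A^\top w\|\ge\lambda\gamma$, and so $|r|\le1/(\lambda\gamma)$. Now~\eqref{eq:inv} gives $\frac12\le\frac\kappa{10}+\frac1{\lambda\gamma}$, whence $\lambda\le4/\gamma$. Therefore $\zeta\|Ap\|^2=\zeta\lambda^2\le0.4\kappa$, and $p^\top\Sigma p\ge\kappa/2$. As $2|r|\phi(r)\le\frac12$, it follows that $\E\ip up^2\ge\kappa$.

For $t\in[-1,1]$ we have $t\ge t^2-2\cdot\mathbf 1[t<0]$. Also $\Pr[\ip up<0]\le\kappa/10$. Hence $\E\ip up\ge0.8\kappa$, and
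\[
\lambda y\ip{\hat\mu}{A^{-1}x}=\ip{\hat\mu}p\ge0.8\kappa\sqrt{2/\pi}-0.1\kappa>0 .
\]
So the output labels $x$ correctly. Its error is at most $\Pr_\D[e>\kappa/10]\le10\eta/\kappa=O(\eta dL)$. \qed

\subsection{Proofs for the Defenses}

For $S\subseteq[m]$, write $v_S=(v_j)_{j\in S}$. Our servers depend on the task only through $v_1,\dots,v_m$, and answer queries independently. Let $M(z)$ be the mean answer to $z$.

\begin{lemma}\label{lem:sim}
Let $0\le k<m$. Suppose that for each $S$ of size $k$ there is a function $\tilde M_S(z)\in[-1,1]$, determined by $z$ and $v_S$, such that $\E\big[\,|M(z)-\tilde M_S(z)|\bigm|v_S\big]\le2p$ for all $z$ and $v_S$. Then every adversary with $k$ examples and $q$ queries has expected error at least $\frac12(1-\frac km)-qp$.
\end{lemma}

\begin{proof}
Condition on the indices of the examples, and extend them to a set $S$ of size $k$. Condition also on $(v_j,\sigma_j)_{j\in S}$. In an ideal run, answer each query with mean $\tilde M_S$. The queries and output of this run are independent of $(v_j,\sigma_j)_{j\notin S}$. For $j\notin S$ the law of $v_j$ is symmetric, so the label $\sigma_j$ is independent of the input $\sigma_jv_j$. The ideal run thus has expected error at least $\frac12(1-\frac km)$.

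Couple each ideal answer optimally with a real answer to the same query $z$. The two differ with probability $\frac12\E|M(z)-\tilde M_S(z)|\le p$. So the real and ideal runs coincide except with probability $qp$.
\end{proof}

\begin{fact}\label{fact:beta}
Let $|S|=k<m$, and fix $v_S$ and a query $z$ with $D_S>0$. For every $b\ge1$,
\[
\Pr[D_S\ge bD]\le2^{\lceil(m-k)/2\rceil}\,b^{-(d-m)/2}.
\]
For $k\ge1$ and $m\le d/4$ this is at most $2^{m/2}b^{-3d/8}$.
\end{fact}

\begin{proof}
The ratio $D^2/D_S^2$ has the law $\mathrm{Beta}(\alpha,\frac{m-k}2)$ with $\alpha=\frac{d-m}2$. It stochastically dominates $X\sim\mathrm{Beta}(\alpha,n)$ with $n=\lceil\frac{m-k}2\rceil$. Now $\E X^{-\alpha/2}=\prod_{i=0}^{n-1}\frac{\alpha+i}{\alpha/2+i}\le2^n$. Apply Markov's inequality.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:defense}}

The hypothesis says that $e^\ell\ge2d/\eta$. Every model has margin $(m+\rho^2)^{-1/2}\ge e^{-2\ell}/\sqrt2\ge\gamma$ on every data point, so the server is an $(\eta,\gamma)$-server.

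The density of $g_1$ is at most $\sqrt d/2$, and $\Psi(t)=\sign(t)\Pr[\ln\rho\le\ln|t|-\ln|g_1|]$. These two facts give, respectively,
\begin{equation}\label{eq:Psi}
|\Psi(t)-\Psi(t')|\le\sqrt d\,e^{-\ell}|t-t'|,\qquad|\Psi(t)-\Psi(t/\lambda)|\le\frac{\ln\lambda}\ell\quad(\lambda\ge1).
\end{equation}

Fix $S$ of size $k$. If $D_S=0$, the mean answer is $(1-\eta)\sign\sum_{j\in S}a_j$, and we take this as $\tilde M_S(z)$. Otherwise let $\tilde M_S(z)$ be $(1-\eta)M_1(z)$ computed with the minimum restricted to $I\subseteq S$. This depends only on $z$ and $v_S$. We claim that $M(z)=\tilde M_S(z)$ whenever $D_S<bD$.

First, for any $I\not\subseteq S$,
\[
D_{I\cap S}^2\le D_I^2+\sum_{j\notin S}a_j^2=D_I^2+D_S^2-D^2<D_I^2+(b^2-1)D^2\le b^2D_I^2 .
\]
Thus $b^{|I\cap S|}D_{I\cap S}<b^{|I|}D_I$. Every minimizer is therefore a subset of $S$, and the restriction changes nothing.

Second, $D\le D^*\le b^kD_S\le b^{k+1}D$, and $|\sum_{j\notin I^*}a_j|\le\sqrt m\,D_{I^*}\le\sqrt m\,D^*$. Comparing both $M_1$ and $M_0$ with $\Psi(\sum_ja_j/D^*)$ and using~\eqref{eq:Psi},
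\[
|M_1-M_0|\le\sqrt{md}\,e^{-\ell}+\frac{(k+1)\ln b}\ell\le\frac\eta2+\frac\eta2 .
\]
Hence $M=(1-\eta)M_1$, which proves the claim.

By Fact~\ref{fact:beta}, Lemma~\ref{lem:sim} applies with $p=2^{m/2}b^{-3d/8}=2^{m/2}\gamma^{\eta d/(16k+16)}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:pure}}

Let $K=c\sqrt{\eta d}/m^{1/4}$ for a small absolute constant $c\le\frac12$. We verify the hypothesis of Lemma~\ref{lem:sim} with $p=O(me^{-K/8})$. If $K<1$, the deterministic server and $\tilde M_S=0$ will do. So let $K\ge1$, and put $\omega=K/\sqrt d$. Then
\[
d^{-1/2}\le\omega\le1,\qquad\omega^4=c^4\eta^2/m,\qquad\eta\ge4/d .
\]
For a signed measure $\nu$, let $\|\nu\|$ be its total variation and $\hat\nu(\xi)=\int e^{i\xi t}d\nu(t)$.

\smallskip\noindent\emph{A signed measure.} Let $X$ equal $0$ with probability $1-\eta/4$, and $\pm2/\sqrt\eta$ with probability $\eta/8$ each. Let $\alpha_0$ be the law of $\omega^3+X$, and put $E(\xi)=e^{-\xi^2/2}-\hat\alpha_0(\xi)$. The first three moments of $X$ are those of $N(0,1)$, and $\E X^4=4/\eta$. Taylor's theorem and $|1-e^{i\omega^3\xi}|\le\omega^3|\xi|$ give
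\[
|E(\xi)|=O(\omega^4/\eta),\qquad|E'(\xi)|=O(\omega^3/\eta)\qquad\text{for }|\xi|\le2\omega .
\]
Fix a smooth even function $\chi$ that is $1$ on $[-1,1]$ and $0$ outside $[-2,2]$. Let $\nu$ be the real signed density with $\hat\nu(\xi)=\chi(\xi/\omega)E(\xi)$. By Cauchy--Schwarz with the weight $1+\omega^2t^2$, and then Plancherel's theorem,
\[
\|\nu\|^2\le\frac1{2\omega}\int\big(|\hat\nu|^2+\omega^2|\hat\nu'|^2\big)\,d\xi=O(\omega^8/\eta^2).
\]
So $\|\nu\|\le\eta/(8m)$ when $c$ is small. The signed measure $\alpha=\alpha_0+\nu$ satisfies
\begin{equation}\label{eq:match}
\hat\alpha(\xi)=e^{-\xi^2/2}\quad\text{for }|\xi|\le\omega,\qquad\|\alpha\|^m\le2 .
\end{equation}

\noindent\emph{The server.} Let $\theta_+-\theta_-$ be the Jordan decomposition of $\alpha^{\otimes m}-\alpha_0^{\otimes m}$. Then $\|\theta_+\|+\|\theta_-\|\le(1+\frac\eta{8m})^m-1\le\eta/4$. Put $Z=1+\|\theta_+\|+\|\theta_-\|$. The server draws $t\in\R^m$ from the mixture $(\alpha_0^{\otimes m}+\theta_++\theta_-)/Z$, and a standard Gaussian vector $g$ orthogonal to all the $v_j$. Its model is the direction of $\sum_jt_jv_j+g$, negated if $t$ came from $\theta_-$.

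Fix $j$. The component $\alpha_0^{\otimes m}$ is used except with probability $\eta/4$. Given this, $t_j=\omega^3$ except with probability $\eta/4$. The squared norm of $\sum_it_iv_i+g$ then has mean at most $2d$, so it is at most $4d/\eta$ except with probability $\eta/2$. Outside these events the margin on the $j$th data point is at least $\omega^3\sqrt{\eta/(4d)}\ge d^{-3}$. So this is a pure $(\eta,d^{-3})$-server.

\smallskip\noindent\emph{Simulation.} Fix $S$, $v_S$ and $z$. If $D_S=0$, the mean answer depends only on $(a_j)_{j\in S}$, and we let $\tilde M_S=M$. Otherwise scale $z$ so that $D_S=1$. Almost surely $D>0$, so ties have probability zero and
\[
M(z)=\frac1Z\int\E_{Y\sim N(0,1)}\sign\Big(\sum_ja_jt_j+DY\Big)\,d\alpha^{\otimes m}(t).
\]
Let $\tilde M_S(z)$ be $\frac1Z\int\psi(\sum_{j\in S}a_jt_j)\,d\alpha^{\otimes k}(t)$, clipped to $[-1,1]$.

Call $z$ \emph{safe} if $D\ge\frac12$ and $a_j^2\le K/d$ for all $j\notin S$. Each such $a_j$ is distributed as a coordinate of a uniform unit vector in dimension $d-k\ge3d/4$. By the spherical cap bound and Fact~\ref{fact:beta}, $z$ is unsafe with probability at most $2me^{-3K/8}+2^{-d/4}=O(me^{-K/8})$.

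Let $z$ be safe, and let $\lambda$ be the image of $\alpha^{\otimes(m-k)}\otimes N(0,1)$ under $(t,Y)\mapsto\sum_{j\notin S}a_jt_j+DY$. Then
\[
\hat\lambda(\xi)=e^{-D^2\xi^2/2}\prod_{j\notin S}\hat\alpha(a_j\xi).
\]
For $|\xi|\le\sqrt K$ we have $|a_j\xi|\le\omega$. So~\eqref{eq:match} and $D^2+\sum_{j\notin S}a_j^2=1$ give $\hat\lambda(\xi)=e^{-\xi^2/2}$ in this range. For all $\xi$ we have $|\hat\lambda(\xi)|\le2e^{-\xi^2/8}$. By Fourier inversion,
\[
\sup_{u\in\R}\big|\lambda((-\infty,u])-\Phi(u)\big|\le\frac1{2\pi}\int_{|\xi|>\sqrt K}\frac{3e^{-\xi^2/8}}{|\xi|}\,d\xi=O(e^{-K/8}).
\]
Since $\lambda$ has total mass $1$, it follows that $\int\sign(u+t)\,d\lambda(t)=\psi(u)+O(e^{-K/8})$ uniformly in $u$. Put $u=\sum_{j\in S}a_jt_j$ and integrate against $\alpha^{\otimes k}$, whose total variation is at most $2$. This gives $|M(z)-\tilde M_S(z)|=O(e^{-K/8})$, as clipping can only reduce the difference. Lemma~\ref{lem:sim} now proves the theorem with $c'=c/8$. \qed

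\subsubsection{Proof of Proposition~\ref{prop:zero}}

Use the server of Theorem~\ref{thm:defense} with $m=1$, and replace $M_1$ by $0$. Let $b=\eta e^\ell/\sqrt d$, which is at least $\gamma^{-1/9}$. If $\|z\|<bD$, then $|M_0(z)|\le\eta$ by~\eqref{eq:Psi}, so $M(z)=0$. The answer to $z=0$ does not depend on the task. By Fact~\ref{fact:beta} with $S=\emptyset$, Lemma~\ref{lem:sim} applies with $k=0$ and $p=2b^{-(d-1)/2}$. Hence $q_0\ge\frac18\gamma^{-(d-1)/18}$. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Apply Theorem~\ref{thm:attack} with $\varepsilon=\frac18$ and $\delta=\frac1{16}$. The expected error is at most $\frac18+\frac1{16}+10\eta<\frac14$. Since $d\le1/\gamma$ and $\eta d\ge1$, the number of queries is $(1/\gamma)^{O(\eta d)}$.

Conversely, for large $d$ we have $\gamma\le d^{-7}\le(\eta/2d)^3$ and $4k\le d/4$. An adversary with expected error at most $\frac14$ on every task also achieves this on a random task. Theorem~\ref{thm:defense} with $m=4k$ therefore gives
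\[
q_k(d,\eta,\gamma)\ge2^{-2k-3}\,(1/\gamma)^{\eta d/(16k+16)} .
\]
As $\eta d\ln(1/\gamma)\ge7\ln d$, the factor $2^{-2k-3}$ is absorbed into the exponent for large $d$. \qed

\end{document}
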